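# Are Transfinite Iterations Necessary for Arbitrary Monotonic Notions of Rationality? An Independence Result

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apt characterized common knowledge of rationality, for arbitrary monotonic notions of rationality, by a transfinite elimination of strategies. We ask whether its outcome can be found in fewer rounds when each player knows only his own notion of rationality and sends in each round an arbitrary message of the size of a set of strategies. For finitely many players with countably infinite strategy sets the answer is independent of ZFC. If $V=L$, finitely many rounds always suffice, however long the elimination is. In a forcing extension not even one round can be saved in the worst case, at any countable length of the elimination. For a countably infinite set of players this lower bound holds in ZFC. We prove the corresponding bounds for strategy sets of each infinite cardinality.

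## 1 Introduction

The strategies compatible with common knowledge of rationality are usually found by iterated elimination. Apt [2007a] justified this method in great generality. The strategy sets are arbitrary, and each player $i$ selects his strategies by an arbitrary monotonic property $\phi_i$. The price is that the elimination has to be continued into the transfinite.

For the elimination operator itself this price is known to be unavoidable. Examples are given by Lipman [1994], Chen, Long and Luo [2007] and Apt [2007b], and Arieli [2010] shows that continuous games on Polish spaces may require $\omega_1$ steps. Each of these results concerns a fixed operator. They leave open whether another procedure reaches the same outcome sooner.

To make this question meaningful we have to exclude the procedure that inspects all the properties at once and writes down the outcome. We retain two features of the elimination: the contribution of player $i$ depends only on $\phi_i$ and on the earlier steps, and it has the size of a set of strategies. So, when each strategy set has infinite cardinality $\kappa$, we admit every protocol in which each player announces $\kappa$ bits per round. The messages can mean anything and need not be computable or definable.

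An elimination with closure ordinal $\alpha$ is such a protocol with $\alpha+1$ rounds, the last of which confirms that nothing more is removed. Call $\alpha$ *incompressible* if no protocol does better in the worst case over the monotonic properties with closure ordinal $\alpha$. For at least two and at most $\kappa$ players we prove the following.

- In ZFC, every finite ordinal is incompressible. If there are $\kappa$ players, so is every $\alpha<\kappa^+$ (Theorem 1).
- In a cardinal-preserving forcing extension of a model of GCH, every $\alpha<\kappa^+$ is incompressible already for two players (Theorem 2).
- If $V=L$ and there are finitely many players, a single protocol always finds the outcome in finitely many rounds (Theorem 3).

The last result can be expressed within Apt's framework. Under its assumptions each player can replace his property, without consulting the others, by another monotonic property on a game with $\kappa$ auxiliary strategies. The same original strategies survive, and the elimination is always finite (Theorem 4). For two players with countably infinite strategy sets, the existence of such a replacement is independent of ZFC (Theorem 5).

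The generality of the properties matters. If a player's property is determined by his payoff function in a game with finitely many players and $\kappa$ strategies, he can disclose it in one message. Our lower bounds do, however, apply to best responses in one fixed countable two-player game when the sets of admissible beliefs are private (Theorem 6).

Transfinite dialogues were studied by Parikh [1992] and Crescenzi [2022], whose examples of long dialogues use a prescribed rule for sending messages. For finite games the communication cost of iterated dominance was studied by Conitzer and Sandholm [2004]. Our hard instances are a transfinite form of pointer chasing, the standard source of lower bounds on rounds in finite communication complexity, see Nisan and Wigderson [1993]. Leach [2026] uses infinite communication problems to study Borel sets. Set-theoretic hypotheses enter epistemic game theory in Zoble [2026], where they provide hierarchies of beliefs for the surviving strategies. We know of no earlier transfinite lower bound for strategy elimination that covers all protocols, and of no earlier finite protocol for arbitrary properties.

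## 2 Preliminaries

We collect here the notions we take from Apt [2007a] and the standard set theory that we use. We work in ZFC.

### 2.1 Properties and operators

Fix an infinite cardinal $\kappa$ and a set $N$ of players with $2\le |N|\le\kappa$. Two of the players are named 1 and 2. The strategy sets $S_i$ are pairwise disjoint and have cardinality $\kappa$. Put $H:=\bigcup_{i\in N}S_i$. A **restriction** is a subset of $H$.

A **property** of player $i$ is a relation $\phi_i(s,G)$ between strategies $s\in S_i$ and restrictions $G$. It is **monotonic** if $\phi_i(s,G)$ and $G\subseteq G'$ imply $\phi_i(s,G')$. A **profile** is a family $\overline\phi=(\phi_i)_{i\in N}$ of monotonic properties. Its operator is
$$T_{\overline\phi}(G):=\bigcup_{i\in N}\{s\in G\cap S_i\mid \phi_i(s,G)\}.$$

An operator $T$ on restrictions is **contracting** if $T(G)\subseteq G$ for all $G$. Its iterates are $T^0:=H$, $T^{\beta+1}:=T(T^\beta)$, and $T^\beta:=\bigcap_{\gamma<\beta}T^\gamma$ for limit $\beta$. The least $\alpha$ with $T^{\alpha+1}=T^\alpha$ is the **closure ordinal** $\alpha_T$, and $T^\infty:=T^{\alpha_T}$ is the **outcome**. Each earlier step removes a strategy, so $\alpha_T<\kappa^+$. The closure ordinal and the outcome of a profile are those of its operator.

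For finite $N$, Theorem 1 of Apt [2007a] identifies $T^\infty_{\overline\phi}$ with the strategies that can be chosen when it is common knowledge that each player $i$ is $\phi_i$-rational. This is the reason for our interest in the outcome, but our proofs do not depend on it.

### 2.2 Constructible sets and forcing

The facts below are standard, see Kunen [1980, Chapters VI–VIII]. The levels $L_\delta$ of the constructible hierarchy are transitive and form an increasing continuous sequence, with $|L_\delta|=|\delta|$ for infinite $\delta$. The map $\delta\mapsto L_\delta$ is absolute for transitive models of ZF without the power set axiom. If $V=L$, then GCH holds, and for each uncountable regular cardinal $\lambda$ we have the following.

**(L1)** $L_\lambda$ consists of the sets whose transitive closure has cardinality less than $\lambda$. It satisfies ZF without the power set axiom.

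**(L2)** The elements definable in $L_\lambda$ from a given set of parameters form an elementary substructure. The transitive collapse of any elementary substructure of $L_\lambda$ is some $L_\gamma$ (Gödel's Condensation Lemma).

Next, let $X:=\{0,1\}^\kappa$ and let $K$ be the set of sequences of elements of $X$ of length less than $\kappa^+$. Let $\mathbb P_\kappa$ consist of the partial functions from $\kappa^{++}\times K$ to $X$ of cardinality at most $\kappa$, ordered by reverse inclusion. Under GCH this is a presentation of the forcing that adds $\kappa^{++}$ Cohen subsets of $\kappa^+$. If $V$ satisfies GCH and $\Gamma$ is $\mathbb P_\kappa$-generic over $V$, the following hold.

**(F1)** $V[\Gamma]$ satisfies GCH and has the same cardinals as $V$. It contains no new sequences of elements of $V$ of length less than $\kappa^+$.

**(F2)** For $\zeta<\kappa^{++}$ let $\Gamma_\zeta$ consist of the conditions in $\Gamma$ with domain included in $\zeta\times K$. Then $V[\Gamma]$ is a generic extension of $V[\Gamma_\zeta]$ by the conditions with domain included in $(\kappa^{++}\setminus\zeta)\times K$. If $A\in V$ has cardinality at most $\kappa^+$, every subset of $A$ in $V[\Gamma]$ belongs to some $V[\Gamma_\zeta]$.

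## 3 Set up

### 3.1 Protocols

A **message** is an element of $X$, so there are as many messages as restrictions. A **transcript** is a sequence $t$ of elements of $X^N$ of length $\mathrm{lh}(t)<\kappa^+$. Here $t(\gamma)_i$ is the message of player $i$ in round $\gamma$. There are $2^\kappa$ transcripts.

**Definition 1.** A **protocol** specifies

- a message $m_i(\phi_i,t)$ for each player $i$, monotonic property $\phi_i$ and transcript $t$,
- a set of **final** transcripts, and a restriction $\mathrm{out}(t)$ for each final $t$.

We say that $\phi_i$ **conforms to** $t$ if $t(\gamma)_i=m_i(\phi_i,t{\restriction}\gamma)$ for all $\gamma<\mathrm{lh}(t)$. For each profile $\overline\phi$ and $\beta<\kappa^+$ there is exactly one transcript of length $\beta$ to which all $\phi_i$ conform. We require that one of these transcripts is final and that the shortest final one, $t$, satisfies $\mathrm{out}(t)=T^\infty_{\overline\phi}$. Its length is the **duration** of the protocol on $\overline\phi$. □

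The players follow the protocol, and their incentives to do so are not considered. In the **standard protocol** player $i$ announces $T_{\overline\phi}^{\beta+1}\cap S_i$ in round $\beta$, and the players stop after the first round in which nothing is removed. On a profile with closure ordinal $\alpha$ its duration is $\alpha+1$.

**Definition 2.** An ordinal $\alpha<\kappa^+$ is **incompressible** (for $\kappa$ and $N$) if every protocol has duration at least $\alpha+1$ on some profile with closure ordinal $\alpha$. □

### 3.2 Path profiles

Both lower bounds use the same family of profiles. Fix sets $U_i\subseteq S_i$ with $|U_i|=|S_i\setminus U_i|=\kappa$. Their elements are called **idle** and will never be eliminated.

Let $\alpha<\kappa^+$. A **schedule** is a function $o:\alpha+1\to N$ such that
$$\text{for all }\gamma<\beta\le\alpha\text{ there is }\gamma'\text{ with }\gamma\le\gamma'<\beta\text{ and }o(\gamma')\ne o(\beta).\tag{1}$$
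Every injective function is a schedule. So is the **alternating** function, which assigns the even ordinals (including the limits) to player 1 and the odd ones to player 2.

Given a schedule, choose distinct non-idle strategies $a(\beta,\xi,e)\in S_{o(\beta)}$ for $\beta\le\alpha$, $\xi<\kappa$ and $e\in\{0,1\}$. Put $a^*:=a(\alpha,0,1)$. For $y\in X$ define
$$A_\beta(y):=\{a(\beta,\xi,y(\xi))\mid\xi<\kappa\}\quad(\beta<\alpha),\qquad
A_\alpha(y):=\begin{cases}\{a^*\}&\text{if }y(0)=1,\\ \emptyset&\text{if }y(0)=0.\end{cases}$$
For $\beta<\alpha$ the set $A_\beta(y)$ is non-empty, and $A_\beta(y)\subseteq A_\beta(y')$ only if $y=y'$.

A **position** of player $i$ is a sequence $b\in X^\beta$ with $\beta\le\alpha$ and $o(\beta)=i$. A **table** of player $i$ is a function $f$ from his positions to $X$. A sequence $b$ of length at most $\alpha+1$ **follows** $f$ if $b(\gamma)=f(b{\restriction}\gamma)$ for all $\gamma<\mathrm{lh}(b)$ with $o(\gamma)=i$. Given one table for each player, exactly one $x\in X^{\alpha+1}$ follows all of them. We call it their **path**.

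A table $f$ of player $i$ determines a property $\phi^f$. We stipulate that $\phi^f(s,G)$ *fails* iff for some position $b$ of player $i$

(a) $b$ follows $f$,

(b) $G\cap A_\gamma(b(\gamma))=\emptyset$ for all $\gamma<\mathrm{lh}(b)$ with $o(\gamma)\ne i$,

(c) $s\in A_{\mathrm{lh}(b)}(f(b))$.

This property is monotonic and depends on $G$ only through $G\setminus S_i$.

**Lemma 1.** *Let $x$ be the path of the tables $(f_i)_{i\in N}$ and let $T$ be the operator of the profile $(\phi^{f_i})_{i\in N}$. If $x(\alpha)(0)=0$, then $\alpha_T=\alpha$ and $a^*\in T^\infty$. If $x(\alpha)(0)=1$, then $a^*\notin T^\infty$.*

**Proof.** For $\beta\le\alpha+1$ put $G_\beta:=H\setminus\bigcup_{\gamma<\beta}A_\gamma(x(\gamma))$. We claim that a position $b$ of player $i$ of length $\eta$ satisfies (a) and (b) for $f_i$ and $G_\beta$ iff $b=x{\restriction}\eta$ and $\eta\le\beta$.

The implication from right to left is clear. Conversely, assume (a) and (b) and let $\gamma<\eta$. If $o(\gamma)\ne i$, then (b) gives $\gamma<\beta$ and $b(\gamma)=x(\gamma)$. If $o(\gamma)=i$, then (a) gives $b(\gamma)=x(\gamma)$ by induction on $\gamma$. If we had $\beta<\eta$, then (1) would yield $\gamma$ with $\beta\le\gamma<\eta$ and $o(\gamma)\neq i$, which we have just excluded.

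By the claim $T(G_\beta)=G_{\beta+1}$ for $\beta\le\alpha$, and $T(G_{\alpha+1})=G_{\alpha+1}$. Hence $T^\beta=G_\beta$ for all $\beta\le\alpha+1$. The lemma now follows from the definition of the sets $A_\beta(y)$. □

Given a protocol, we write $m_i(f,t)$ for $m_i(\phi^f,t)$ and say that $f$ conforms to $t$ if $\phi^f$ does.

**Lemma 2.** *Fix a protocol and a schedule. Suppose that for some transcript $t$ of length $\alpha$ and some $b\in X^\alpha$*

- *each player has a table that conforms to $t$ and is followed by $b$,*
- *for each $y\in X$, player $o(\alpha)$ has such a table $f$ with $f(b)=y$.*

*Then the protocol has duration at least $\alpha+1$ on a profile with closure ordinal $\alpha$.*

**Proof.** Fix such tables for the players other than $o(\alpha)$. Complete them in two ways, with $f(b)(0)=0$ and with $f(b)(0)=1$. Both resulting profiles produce the transcript $t$, and by Lemma 1 their outcomes differ. So neither $t$ nor any of its initial segments is final. The first profile has closure ordinal $\alpha$. □

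## 4 Three theorems

We begin with the lower bound that needs no additional axiom. Its proof elaborates the diagonal argument behind König's inequality. The device of a sequence that codes the responses to its own initial segments is familiar from Shelah's black boxes.

**Theorem 1.** *If $\alpha$ is finite or $|\alpha|\le|N|$, then $\alpha$ is incompressible. In particular, if $|N|=\kappa$, every $\alpha<\kappa^+$ is incompressible.*

**Proof.** Use the alternating schedule if $\alpha$ is finite and an injective one otherwise. In both cases each set $o^{-1}(i)$ is finite. Fix a protocol and an injective coding of transcripts by elements of $X$.

Say that a table $f$ of player $i$ **fits** his position $b$ if $b$ follows $f$ and, for each $\gamma<\mathrm{lh}(b)$ with $o(\gamma)\ne i$, the entry $b(\gamma)$ codes a transcript to which $f$ conforms.

We define a table $d_i$ of player $i$ by downward recursion on the finitely many lengths of his positions. Suppose $d_i$ is defined on the positions longer than $b$, and put
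$$Y(b):=\{f(b)\mid f\text{ fits }b\text{ and agrees with }d_i\text{ on all positions longer than }b\}.$$
Choose $d_i(b)$ outside $Y(b)$ if possible, and arbitrarily otherwise. Thus
$$d_i(b)\in Y(b)\quad\text{implies}\quad Y(b)=X.\tag{2}$$

By recursion on $\beta\le\alpha$ we now construct a transcript $t_\beta$ of length $\beta$, a sequence $b_\beta\in X^\beta$ and tables $f_i^\beta$. The sequences $t_\beta$ and $b_\beta$ extend the earlier ones, and

(i) $f_i^\beta$ conforms to $t_\beta$ and is followed by $b_\beta$,

(ii) $f_i^\beta$ agrees with $d_i$ on all positions of length at least $\beta$,

(iii) for $\gamma<\beta$, the entry $b_\beta(\gamma)$ codes a transcript of length $\gamma+1$ that differs from $t_{\gamma+1}$ at most in the message of player $o(\gamma)$ in round $\gamma$.

*Claim.* Suppose that (i)–(iii) hold at $\beta$ and let $j:=o(\beta)$. For each $y\in X$ player $j$ has a table $f$ with $f(b_\beta)=y$ that conforms to $t_\beta$, is followed by $b_\beta$, and agrees with $d_j$ on all positions longer than $b_\beta$.

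Indeed, let $\gamma<\beta$ and $o(\gamma)\ne j$. By (iii), a table of player $j$ conforms to the transcript coded by $b_\beta(\gamma)$ iff it conforms to $t_{\gamma+1}$. So by (1) it fits $b_\beta$ iff it is followed by $b_\beta$ and conforms to $t_\beta$. By (i) and (ii) the table $f_j^\beta$ then witnesses $d_j(b_\beta)\in Y(b_\beta)$. Now (2) gives the claim.

The recursion starts with $f_i^0:=d_i$. To pass from $\beta<\alpha$ to $\beta+1$, let $y$ code the transcript obtained by appending the round $(m_i(f_i^\beta,t_\beta))_{i\in N}$ to $t_\beta$. For $j=o(\beta)$ let $f_j^{\beta+1}$ be a table given by the claim for this $y$. The other tables stay unchanged. Append $y$ to $b_\beta$, and append the round $(m_i(f_i^{\beta+1},t_\beta))_{i\in N}$ to $t_\beta$. Conditions (i)–(iii) are preserved.

At a limit $\beta$ take the unions of the earlier sequences. The table of player $i$ is changed only at the finitely many stages in $o^{-1}(i)$, so it is eventually constant below $\beta$. Let $f_i^\beta$ be its eventual value. Again (i)–(iii) hold.

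At $\beta=\alpha$, condition (i) and the claim are the hypotheses of Lemma 2. □

With two players and infinite $\alpha$ this argument breaks down, since a table would have to be changed infinitely often. Forcing provides tables that can be built up in infinitely many steps.

**Theorem 2.** *Suppose that $V$ satisfies GCH and $\Gamma$ is $\mathbb P_\kappa$-generic over $V$. Then in $V[\Gamma]$ every $\alpha<\kappa^+$ is incompressible, for every $N$ with $2\le|N|\le\kappa$.*

**Proof.** Fix $\alpha$ and use the alternating schedule. Only the cardinalities of $N$ and of the sets $S_i$ matter, so we may assume that these sets and the choices made in Section 3.2 belong to $V$. A **fragment** of player $i$ is a partial function of cardinality at most $\kappa$ from his positions to $X$. By (F1), messages, transcripts, positions and fragments are the same in $V$ and $V[\Gamma]$.

Take a protocol in $V[\Gamma]$ and define there
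$$W:=\{(i,t,p)\mid p\text{ is a fragment of player }i\text{ included in a table that conforms to }t\}.$$
This is a subset of a set in $V$ of cardinality $\kappa^+$. By (F2) it belongs to $V':=V[\Gamma_\zeta]$ for some $\zeta<\kappa^{++}$. Let $\mathbb Q$ be the remaining forcing described in (F2). By (F1), each decreasing sequence in $V'$ of fewer than $\kappa^+$ conditions of $\mathbb Q$ belongs to $V$, so its union is a condition. In particular $\mathbb Q$ adds no messages over $V'$.

Choose a $\mathbb Q$-name $\dot m\in V'$ for the family of message functions of the protocol. Choose $q_0\in\mathbb Q$ that forces over $V'$ that $\dot m$ is a family of message functions and that $\check W$ is obtained from it by the above definition. From now on we work in $V'$.

Pick $\eta\in\kappa^{++}\setminus\zeta$ that does not occur as a first coordinate in the domain of $q_0$. Let $\dot f_i$ name the table whose value at a position $b$ of player $i$ is the value of the generic function at $(\eta,b)$. For $q\in\mathbb Q$ let $q[i]$ be the fragment of player $i$ given by $b\mapsto q(\eta,b)$. We have:
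$$\text{if }q\le q_0\text{ forces that }\dot f_i\text{ conforms to }t,\text{ then }(i,t,p)\in W\text{ for each fragment }p\supseteq q[i]\text{ of player }i.\tag{3}$$
To see this, extend $q$ to $q'$ with $q'[i]=p$. Then $q'$ forces $(i,t,p)\in\check W$. This is a membership statement about two elements of $V'$, so it is true.

By recursion on $\beta\le\alpha$ we construct a transcript $t_\beta$ of length $\beta$ and a sequence $b_\beta\in X^\beta$, both extending the earlier ones, and conditions $q_i^\beta$. For each $i$ these conditions decrease with $\beta$, starting from $q_i^0:=q_0$. The conditions of different players need not be compatible. We ensure that

(i) $q_i^\beta$ forces that $\dot f_i$ conforms to $t_\beta$,

(ii) $q_i^\beta[i](b_\gamma)=b_\beta(\gamma)$ whenever $\gamma<\beta$ and $o(\gamma)=i$,

(iii) $b_\beta\notin\operatorname{dom}q_j^\beta[j]$, where $j=o(\beta)$.

These hold at 0. Let $\beta<\alpha$ and $j:=o(\beta)$. The successor step consists of three choices, made in the following order.

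1. For each $i\ne j$ choose $q_i^{\beta+1}\le q_i^\beta$ that decides the message $\dot m_i(\dot f_i,t_\beta)$.
2. Choose $y\in X$ different from $c(\beta)$ for all $i\ne j$ and all $c\in\operatorname{dom}q_i^{\beta+1}[i]$ of length greater than $\beta$. At most $\kappa$ values are excluded, so this is possible.
3. Using (iii), extend $q_j^\beta$ by giving it the value $y$ at $(\eta,b_\beta)$. Extend it further to a condition $q_j^{\beta+1}$ that decides $\dot m_j(\dot f_j,t_\beta)$.

Append $y$ to $b_\beta$ and the decided messages to $t_\beta$. At limit stages take unions of the sequences and of each player's conditions.

Conditions (i) and (ii) are clearly preserved. Suppose that (iii) fails at a newly constructed stage $\beta>0$, and let $j:=o(\beta)$. Whether $\beta$ is a successor or a limit, $b_\beta\in\operatorname{dom}q_j^{\gamma+1}[j]$ for some $\gamma<\beta$. By (1) we may increase $\gamma$ so that $o(\gamma)\ne j$. But then choice 2 at stage $\gamma$, applied to $c=b_\beta$, excluded the value $b_\beta(\gamma)$, which is the value chosen there. This contradiction proves (iii).

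Finally, by (i) and (3) we have $(i,t_\alpha,q_i^\alpha[i])\in W$ for each $i$. For $j=o(\alpha)$ and each $y\in X$, conditions (i), (iii) and (3) also give
$$(j,\ t_\alpha,\ q_j^\alpha[j]\cup\{(b_\alpha,y)\})\in W.$$
By the definition of $W$, these fragments extend in $V[\Gamma]$ to tables that conform to $t_\alpha$. By (ii) these tables are followed by $b_\alpha$. So Lemma 2 applies in $V[\Gamma]$. □

We now show that in $L$, for finitely many players, this lower bound fails at every infinite ordinal. The argument borrows from Jensen's proof of $\diamondsuit^+$ (see Kunen [1980, Chapter VI]) the idea of comparing collapsed Skolem hulls that have the same intersection with $\kappa^+$.

Assume $V=L$ and identify $H$ with $\kappa$. Put $\theta:=\kappa^{++}$. By (L1), each operator $F$ on $\mathcal P(\kappa)$ is a subset of $L_{\kappa^+}$ and an element of $L_\theta$. For $\kappa<\delta<\kappa^+$ let $M(F,\delta)$ be the set of elements definable in $L_\theta$ from parameters in $\delta\cup\{\kappa^+,F\}$. These sets have cardinality $\kappa$ and increase continuously with $\delta$. Hence
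$$C(F):=\{\delta\mid\kappa<\delta<\kappa^+\text{ and }M(F,\delta)\cap\kappa^+=\delta\}$$
is closed and unbounded in $\kappa^+$. Note that it depends on $F$ alone.

**Lemma 3.** *Assume $V=L$. Let $F_1,\dots,F_n$ be finitely many contracting operators on $\mathcal P(\kappa)$ and let $T(G):=F_1(G)\cup\dots\cup F_n(G)$. If $\delta\in C(F_1)\cap\dots\cap C(F_n)$, then the sequence $(T^\beta)_{\beta\le\alpha_T+1}$ is an element of $L_\delta$.*

**Proof.** Put $M_i:=M(F_i,\delta)$. By (L2) its transitive collapse is an isomorphism $\pi_i:M_i\to L_{\gamma_i}$ for some $\gamma_i$, and $\pi_i(\kappa^+)=\delta$.

Each non-empty $z\in M_i\cap L_{\kappa^+}$ is the range of a function on $\kappa$, and by elementarity $M_i$ contains such a function. Since $\kappa\subseteq M_i$, we get $z\subseteq M_i$. So $M_i\cap L_{\kappa^+}$ is transitive, and $\pi_i$ is the identity on it. By the absoluteness of the constructible hierarchy,
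$$M_i\cap L_{\kappa^+}=\pi_i(L_{\kappa^+})=L_\delta.\tag{4}$$

Let $D:=\mathcal P(\kappa)\cap L_\delta$. By (4), $D=\mathcal P(\kappa)\cap M_i$. Both $\mathcal P(\kappa)$ and $F_i$ belong to $M_i$. It follows that $F_i$ maps $D$ into $D$ and that
$$\pi_i(\mathcal P(\kappa))=D,\qquad \pi_i(F_i)=F_i{\restriction}D.$$

Choose $j$ for which $\gamma_j$ is largest. This is where the finiteness of $n$ is needed. All the functions $F_i{\restriction}D$ belong to $L_{\gamma_j}$, so we can put
$$F_i':=\pi_j^{-1}(F_i{\restriction}D)\in M_j.$$
By elementarity, $F_i'$ is a contracting operator on $\mathcal P(\kappa)$. It agrees with $F_i$ on $D$, because $\pi_j$ fixes each element of $D$.

Let $T'(G):=F_1'(G)\cup\dots\cup F_n'(G)$. Then $T'$ is contracting, belongs to $M_j$ and agrees with $T$ on $D$. Consider the sequence $c:=((T')^\beta)_{\beta\le\alpha_{T'}+1}$. Its length is less than $\kappa^+$, so $c\in L_{\kappa^+}$ by (L1). It is definable in $L_\theta$ from $T'$, so $c\in M_j$. Thus $c\in L_\delta$ by (4).

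Since $L_\delta$ is transitive, every term of $c$ lies in $D$, where $T$ and $T'$ agree. By induction, $T^\beta=(T')^\beta$ for all $\beta\le\alpha_{T'}+1$. Hence $\alpha_T=\alpha_{T'}$, and $c$ is the required sequence. □

**Theorem 3.** *Assume $V=L$ and let $N$ be finite. There is a protocol whose duration is finite on every profile. Consequently the incompressible ordinals are exactly the finite ones.*

**Proof.** Player $i$ uses the operator $F_i(G):=\{s\in G\cap S_i\mid\phi_i(s,G)\}$. The pointwise union of these operators is $T:=T_{\overline\phi}$.

The players maintain a public ordinal $\delta_k<\kappa^+$, starting with $\delta_0:=\kappa$. In round $k$ player $i$ announces

- the restriction of $F_i$ to $\mathcal P(\kappa)\cap L_{\delta_k}$,
- the least element of $C(F_i)$ above $\delta_k$.

This pair belongs to $L_{\kappa^+}$, a set of cardinality $\kappa^+=|X|$. So under a coding fixed in advance it is a single message.

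After round $k$ the transcript determines $T$ on $\mathcal P(\kappa)\cap L_{\delta_k}$. From it one can compute the iterates of $T$ until they either stabilize or leave $L_{\delta_k}$. In the first case the transcript is declared final, with output $T^\infty$. In the second case $\delta_{k+1}$ is the largest announced ordinal and the players continue.

Suppose that on some profile they continue for all $k<\omega$. Then $\delta:=\sup_k\delta_k$ is a limit ordinal below $\kappa^+$. Each $C(F_i)$ is closed and meets every interval $(\delta_k,\delta_{k+1}]$, so it contains $\delta$. By Lemma 3 the whole sequence $(T^\beta)_{\beta\le\alpha_T+1}$ is an element of $L_\delta$, and hence of some $L_{\delta_k}$. By transitivity all its terms lie in $L_{\delta_k}$. So the players stopped after round $k$, a contradiction.

The last assertion of the theorem follows from this and Theorem 1. □

Monotonicity was not used in this construction, so the protocol also works for non-monotonic properties, such as Apt's local ones. By Theorem 1, its durations have no common finite bound, and the assumption that $N$ is finite cannot be dropped.

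## 5 … and what follows from them

We first restate the results without reference to protocols.

**Definition 3.** A **translation** consists of pairwise disjoint sets $S_i^*\supseteq S_i$ of cardinality $\kappa$, with union $H^*$, and for each player a map $\phi_i\mapsto\phi_i^*$ from his monotonic properties over $H$ to his monotonic properties over $H^*$. We require that for every profile $\overline\phi$ the profile $\overline\phi{}^*:=(\phi_i^*)_{i\in N}$ satisfies
$$T^\infty_{\overline\phi{}^*}\cap H=T^\infty_{\overline\phi}.$$
□

So in Apt's characterization of common knowledge of rationality one may iterate $T_{\overline\phi{}^*}$ in place of $T_{\overline\phi}$ and then discard the auxiliary strategies.

**Theorem 4.**

(i) *If $V=L$ and $N$ is finite, there is a translation under which every translated profile has a finite closure ordinal.*

(ii) *If $\alpha$ is incompressible, every translation maps some profile with closure ordinal $\alpha$ to a profile with closure ordinal at least $\alpha$.*

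**Proof.** (i) Take the protocol of Theorem 3. Give player $i$ new strategies $z(i,k,\xi,e)$ for $k<\omega$, $\xi<\kappa$ and $e\in\{0,1\}$. For a finite transcript $t$ put
$$Z(t):=\{z(i,k,\xi,t(k)_i(\xi))\mid i\in N,\ k<\mathrm{lh}(t),\ \xi<\kappa\}.$$
Then $Z(t)\subseteq Z(t')$ iff $t$ is an initial segment of $t'$.

Let $\phi_i^*(s,G)$ fail iff there is a finite transcript $t$ with $G\cap Z(t)=\emptyset$ such that either

- $t$ is not final and $s=z(i,\mathrm{lh}(t),\xi,m_i(\phi_i,t)(\xi))$ for some $\xi<\kappa$, or
- $t$ is final and $s\in S_i\setminus\mathrm{out}(t)$.

This property is monotonic and is determined by $\phi_i$.

Let $t$ be the shortest final transcript produced by $\overline\phi$, and let $\ell$ be its length. For $k\le\ell$, the finite transcripts $t'$ for which $Z(t')$ is disjoint from $H^*\setminus Z(t{\restriction}k)$ are exactly the initial segments of $t{\restriction}k$. So by induction the $k$th iterate of $T_{\overline\phi{}^*}$ is $H^*\setminus Z(t{\restriction}k)$. The step after the $\ell$th iterate removes exactly $H\setminus\mathrm{out}(t)$. It removes no auxiliary strategy, so it reaches a fixpoint. This fixpoint meets $H$ in $\mathrm{out}(t)=T^\infty_{\overline\phi}$.

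(ii) Let the players run the standard protocol for $\overline\phi{}^*$ and intersect its output with $H$. Since $|H^*|=\kappa$, this is a protocol in the sense of Definition 1. Its duration is the successor of the closure ordinal of $\overline\phi{}^*$. Now apply Definition 2. □

**Theorem 5.** *Suppose that ZFC is consistent. For any fixed finite number $n\ge2$ of players with countably infinite strategy sets, each of the following statements is independent of ZFC + GCH.*

- *Some protocol has finite duration on every profile.*
- *The durations of some protocol are bounded by a countable ordinal.*
- *Some countable ordinal is not incompressible.*
- *Some translation makes all closure ordinals finite.*

**Proof.** All four statements hold in $L$, by Theorems 3 and 4(i). All four fail in the extension of $L$ by $\mathbb P_\omega$, by Theorems 2 and 4(ii). Both models satisfy GCH. □

It remains to relate the properties $\phi^f$ to customary notions of rationality. From now on $N=\{1,2\}$, and $j$ denotes the opponent of $i$.

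Let $\kappa=\omega$. Given bounded payoffs and a set $B$ of probability distributions on $S_j$, let $\mathit{br}_B(s,G)$ hold iff $s$ is a best response in $S_i$ to some $\mu\in B$ whose support is included in $G$. This monotonic property is Apt's global best response property with a restricted set of beliefs. Such restrictions underlie the $\Delta$-rationalizability of Battigalli and Siniscalchi [2003].

**Theorem 6.** *There is a two-player game with countably infinite strategy sets and bounded payoffs for which Theorems 1–3 (with $\kappa=\omega$ and $N=\{1,2\}$) remain true when the private input of player $i$ is a set $B_i$ of beliefs and only the profiles $(\mathit{br}_{B_1},\mathit{br}_{B_2})$ are considered.*

**Proof.** Theorem 3 applies to these profiles in any such game. For the lower bounds, fix distinct idle strategies $u_i,v_i\in U_i$ and injections $r_i:S_i\to(0,1)$. The payoffs are given by the quadratic scoring rule:
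$$p_i(s,u_j):=-(1-r_i(s))^2,\qquad p_i(s,v_j):=-r_i(s)^2,\qquad p_i(s,w):=0\text{ for all other }w\in S_j.$$

For $s\in S_i$ and $\{u_j,v_j\}\subseteq Y\subseteq S_j$, choose a distribution $\mu_{s,Y}$ with support $Y$ such that
$$\frac{\mu_{s,Y}(u_j)}{\mu_{s,Y}(u_j)+\mu_{s,Y}(v_j)}=r_i(s).$$
Against $\mu_{s,Y}$, the expected payoff of $s'$ is a constant minus a positive multiple of $(r_i(s')-r_i(s))^2$. So $s$ is the unique best response.

For a table $f$ of player $i$ let $B_f$ consist of those $\mu_{s,Y}$ for which $\phi^f(s,Y)$ holds. Suppose that $u_j,v_j\in G$. Then $\mathit{br}_{B_f}(s,G)$ holds iff $\phi^f(s,Y)$ holds for some $Y$ with $\{u_j,v_j\}\subseteq Y\subseteq G\cap S_j$. As $\phi^f$ is monotonic and depends only on the opponent's strategies, this is equivalent to $\phi^f(s,G)$.

Idle strategies are never removed, so $(\mathit{br}_{B_{f_1}},\mathit{br}_{B_{f_2}})$ and $(\phi^{f_1},\phi^{f_2})$ have the same iterates. The proofs of Lemma 2 and of Theorems 1 and 2 use a protocol only on inputs given by tables. They therefore apply with $m_i(f,t):=m_i(B_f,t)$. □

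Thus already for this one game, ZFC (if consistent) does not decide whether two players with private sets of admissible beliefs can always find the rationalizable strategies by exchanging finitely many real numbers.
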